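# THREE SPARSITY THRESHOLDS FOR ADDITIVE QUANTILE REGRESSION IN REPRODUCING KERNEL HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

This paper asks how many active components sparse additive quantile regression can afford when the covariates are dependent, the errors have arbitrary tails, and no self-calibration inequality is assumed. For Sobolev kernels with eigenvalue decay $\ell^{-1/\alpha}$ there are three answers, up to logarithmic factors. The two-fold Lasso of Lv, Lin, Lian and Huang attains the Gaussian minimax rate up to sparsity $n^{(1-\alpha)/(2+2\alpha)}$ and can fail beyond it, even under normal errors. A new polynomial-time estimator, which minimizes the largest regret over reweightings of the quantile loss, attains that rate up to $n^{1/(2+2\alpha)}$. A statistical query lower bound matches both this threshold and the estimator's error beyond it. Without computational constraints the rate is attainable up to $n^{1/(1+\alpha)}$, the limit of consistent estimation. For every kernel satisfying the usual sup-norm condition, the polynomial-time estimator weakens the known growth condition by a power of $n$.

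*Keywords and phrases:* quantile regression, additive models, self-calibration, restricted nonlinear impact, reproducing kernel Hilbert space, statistical queries.

## 1. Introduction

A sparse additive model describes a response through $s$ unknown univariate functions, selected from $d$ candidates. Suppose the components lie in a reproducing kernel Hilbert space (RKHS) with eigenvalues of order $\ell^{-1/\alpha}$. With Gaussian errors and independent covariates, the minimax squared $L^2$ error is of order $sn^{-1/(1+\alpha)}+s\log(d/s)/n$ [16]. Least squares with separate sparsity and smoothness penalties has also been analyzed for dependent covariates [13, 19].

Lv, Lin, Lian and Huang [15] carried this two-fold penalty over to sparse additive quantile regression (SAQR). Their theory permits heavy tails and dependent covariates, and it needs no global bound on the additive function. Its fast rates rest on a *self-calibration* assumption: the excess risk must dominate a squared distance to the truth, with a universal constant.

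When $s$ grows, this assumption is more than a condition on the error density. The quantile loss is quadratic on average for small errors but only linear for large ones. Under dependence, $s$ small component errors can cancel on most of the sample space and add up on the rest. The inequalities of Steinwart and Christmann [18] concern uniformly bounded functions and do not cover this situation.

The standard remedy is the restricted nonlinear impact (RNI) condition of Belloni and Chernozhukov [4], a relaxed form of which is invoked in [15]. For bounded regressors with no further moment comparison, it leads to the growth condition $s^2\log d=o(n)$. Kato [11, Section 3.2] shows that for bounded groups the square of the number of active coefficients must be $o(n)$ for the same argument to work. With $n^{\alpha/(1+\alpha)}$ coefficients per component, this reads

$$s\ll n^{(1-\alpha)/(2+2\alpha)}.\tag{1.1}$$

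Is (1.1) a limitation of the proofs, of the penalized estimator, of efficient computation, or of the problem? We show that it belongs to the estimator, and that efficient computation and the problem have two further thresholds of their own. The table summarizes the results for Sobolev kernels when $d\ge s^4$ is polynomial in $n$. Logarithmic factors are omitted, and $\gamma_n=n^{-1/(2+2\alpha)}$.

| Procedure | Rate $s\gamma_n^2$ holds for $s$ up to | Beyond the threshold |
|---|---|---|
| Two-fold Lasso | $n^{(1-\alpha)/(2+2\alpha)}$ | worst-case squared error at least $s\min(1,s\gamma_n)^{2/\alpha}$ |
| Convex reweighted estimator | $n^{1/(2+2\alpha)}$ | squared error $s(s^2/n)^{1/\alpha}$ for $s\le\sqrt n$; no efficient statistical query algorithm does better |
| Exhaustive reweighted estimator | $n^{1/(1+\alpha)}$ | no estimator is uniformly consistent |

The first two exponents coincide at $\alpha=0$. The gap between them, and the convex method that closes it, are therefore nonparametric phenomena.

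The method uses the fact that the conditional quantile minimizes every reweighted quantile risk. The weight $1+|f-f^*|$ would restore quadratic growth. Since it is unknown, we guard against all candidate weights at once. Positive homogeneity of the loss makes the search over weights a concave maximization, once absolute values of components are dominated by elements of a suitable Hilbert space.

Minimizing regret over a family of weights was proposed by Agarwal and Zhang [3] for distribution shift. Shrinking trust regions are familiar in sparse optimization [2]. Our chaining argument follows Rudelson and Vershynin [17]. The lower bounds use subgroup indicators, as in the uncertainty principle of [8], and the correlation argument of Feldman et al. [9]. In linear models, Chen and d'Orsi [7] study how regression functions concentrated on few observations obstruct robust estimation. Gaps between $s$ and $s^2$ samples are known for robust sparse linear regression [6].

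Section 2 gives the model and assumptions. Section 3 describes the estimators and states the results, Section 4 treats computation, and Section 5 contains the proofs.

## 2. Model and Assumptions

Fix $\tau\in(0,1)$. We observe $n\ge3$ independent copies $(x_i,y_i)$ of $(x,y)$, where

$$y=f^*(x)+\epsilon,\qquad f^*(x)=\mu^*+\sum_{j\in S}f_j^*(x_j),\qquad \mathbb P(\epsilon\le0\mid x)=\tau,\tag{2.1}$$

and $|S|\le s\le d$. Each coordinate of $x\in[0,1]^d$ is uniform, and their joint law is unknown. We write $P$ and $P_n$ for population and sample averages, and $\|\cdot\|_2$ and $\|\cdot\|_n$ for the corresponding $L^2$ norms.

Let $\mathcal H_K$ be a separable RKHS of measurable mean-zero functions on $[0,1]$ with $\sup_tK(t,t)\le1$. As in [15], we assume $|\mu^*|\le1$ and $\|f_j^*\|_K\le1$. An *additive function* is $g=g_0+\sum_{j=1}^d g_j(x_j)$ with $g_0\in\mathbb R$ and $g_j\in\mathcal H_K$. Centering gives $\|g\|_2^2=g_0^2+\|\sum_{j\ge1}g_j\|_2^2$. Sums over $j$ exclude $j=0$.

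ASSUMPTION 1. **(Sup-norm Assumption)** *For some $\alpha\in(0,1)$, $\|g\|_\infty\le C_1\|g\|_2^{1-\alpha}\|g\|_K^\alpha$ for all $g\in\mathcal H_K$.*

ASSUMPTION 2. **(Local Mass Assumption)** *For $0<t\le1$, both $\mathbb P(0<\epsilon\le t\mid x)$ and $\mathbb P(-t\le\epsilon\le0\mid x)$ are at least $c_0t$ almost surely.*

ASSUMPTION 3. **(Incoherence Assumption)** *Every additive $g$ with $\sum_{j\notin S}\|g_j\|_2\le3\sum_{j\in S}\|g_j\|_2$ satisfies $\kappa\sum_{j\in S}\|g_j\|_2\le\sqrt s\,\|g\|_2$.*

These assumptions are in force for all upper bounds. The positive constants $c,C$ depend only on $\tau,\alpha,C_1,c_0,\kappa$ and may change between occurrences.

The *Sobolev case* means that $\mathcal H_K$ consists of the mean-zero functions in $W_2^m[0,1]$ for an integer $m\ge1$, with $\|g\|_K^2=\sum_{k=1}^m\|g^{(k)}\|_2^2$. Assumption 1 then holds with $\alpha=1/(2m)$ [1, Chapter 5].

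The designs in our lower bounds satisfy, with no cone restriction,

$$\Big\|\sum_jg_j\Big\|_2^2\ge\frac12\sum_j\|g_j\|_2^2 .\tag{2.2}$$

This gives Assumption 3 for every support, with $\kappa=1/\sqrt2$. For lower bounds we also take $c_0\le\min(\tau,1-\tau)/2$ small enough that Assumption 2 admits the unit-variance normal law with $\tau$-quantile zero.

Put

$$L=\log(nd),\qquad \gamma_n=\max\big\{n^{-1/(2+2\alpha)},\sqrt{L/n}\big\},\qquad \theta_\delta=\frac{L^3\delta^{-\alpha}}{\sqrt n}\quad(\gamma_n\le\delta\le1).$$

In the Sobolev case with $s\le\min(n,d/4)$, the Gaussian lower bound of [16, Theorem 2] quoted in the introduction is of order $s\gamma_n^2$. It applies to our model, which contains the Gaussian one.

## 3. Reweighted Regret and Main Results

Let $\psi(t)=\tau-1\{t\le0\}$ and $\rho(t)=t\psi(t)$. For a resolution $\delta\in[\gamma_n,1]$ define

$$J(g)=\sum_j\big(\|g_j\|_n+\delta\|g_j\|_K\big),\qquad \bar J(g)=|g_0|+J(g).$$

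### 3.1. The Threshold of the Two-Fold Lasso

The estimator $\hat f_\lambda$ of [15] minimizes $P_n\rho(y-f)+\lambda J(f)$, with $\delta=\lambda$, subject to $|f_0|\le1$ and $\max_j\|f_j\|_K\le1$.

THEOREM 1. *Let $C\gamma_n\le\lambda\le1$ and $\theta_\lambda\le c$.*

*(i) If $s\lambda^{1-\alpha}\le c$, then $\|\hat f_\lambda-f^*\|_2^2\le Cs\lambda^2$ with probability at least $1-C/(nd)$.*

*(ii) In the Sobolev case, for every $s\le d$ there are a design satisfying (2.2) and a function $f^*$ such that, for every error law allowed in (2.1),*

$$\|\hat f_\lambda-f^*\|_2^2\ge c\,s\min(1,s\lambda)^{2/\alpha}$$

*with probability at least $0.9-C/(nd)$.*

Part (i) is the usual RNI argument and is included for comparison. When $s\lambda\le1$, the bound in (ii) equals $c\,s\lambda^2(s\lambda^{1-\alpha})^{2/\alpha}$, so the condition in (i) is sharp. For large $n$ the range of $\lambda$ includes the choice in [15]. There is no conflict with that paper, because the example has no universal $L^2$ self-calibration constant.

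### 3.2. Fast Rates without Self-Calibration

Equip $\mathcal H_K$ with the Hilbert norm $\|g\|_\delta^2=\|g\|_2^2+\delta^2\|g\|_K^2$, and let $K_\delta$ be the associated kernel. The weights will be built from the following space.

LEMMA 1. *There are a separable RKHS $\mathcal G$ on $[0,1]$ and a number $a\ge1$ with these properties.*

- *(G1) $\|u\|_2\le C\|u\|_{\mathcal G}$ and $\|u\|_\infty\le C\delta^{-\alpha}\|u\|_{\mathcal G}$ for all $u\in\mathcal G$.*
- *(G2) $\|1\|_{\mathcal G}\le1$, and $\|g\|_{\mathcal G}\le\|g\|_\delta$ for all $g\in\mathcal H_K$.*
- *(G3) Every $g\in\mathcal H_K$ has a majorant $u\ge|g|$ with $\|u\|_{\mathcal G}\le a\|g\|_\delta$.*

*For any kernel one can take $a=\delta^{-\alpha/2}$. In the Sobolev case one can take $a=1$.*

Define

$$\mathcal A(B,R)=\Big\{u=\sum_ju_j(x_j):\ \sum_j\|u_j\|_{\mathcal G}\le B,\ \|u\|_2\le R\Big\},\qquad \mathcal A(B)=\mathcal A(B,\infty),$$

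and the trust region

$$\mathcal B(R)=\{g\text{ additive}:\ \|g\|_n\le R,\ \bar J(g)\le\sqrt s\,R\}.$$

At radius $R$, put $B=4\sqrt s\,R$. We use one of two choices of a weight set $\mathcal W$ and a comparison set $\mathcal Z$.

*Exhaustive version.*

$$\mathcal W=\{1+|g|:g\in\mathcal B(2R)\},\qquad \mathcal Z=\{wg:w\in\mathcal W,\ g\in\mathcal B(R)\}.$$

*Convex version.*

$$\mathcal W=\{1+u:u\in\mathcal A(aB),\ \min_iu(x_i)\ge0\},\qquad \mathcal Z=\mathcal B(R)+aB^2\mathcal C,$$

where $\mathcal C$ is the convex hull of the products $u(x_j)v(x_k)$ with $\|u\|_{\mathcal G},\|v\|_{\mathcal G}\le1$ and $1\le j,k\le d$.

Given a current fit $f$, the regret of an increment $g$ is

$$\mathcal R(g)=\sup_{w\in\mathcal W,\ z\in\mathcal Z}P_n\big[w\,\rho(y-f-g)-\rho\big(w(y-f)-z\big)\big].\tag{3.1}$$

For $z=wg'$, the bracket is the $w$-weighted difference between the losses of $f+g$ and $f+g'$. Treating $z$ as a free variable makes the bracket jointly concave in $(w,z)$.

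Fix a small constant $\eta>0$. Start from $f=0$ and $R=3s$. While $R\ge\eta^{-2}\sqrt s\,\delta$, solve

$$\min_{g\in\mathcal B(R)}\Big\{\mathcal R(g)+\frac{\eta R}{\sqrt s}J(f+g)\Big\}\tag{3.2}$$

to within $\eta^2R^2$, call the solution $\hat g$, and replace $(f,R)$ by $(f+\hat g,R/2)$. The final fit is $\tilde f$. There are at most $CL$ stages, all using the same sample.

THEOREM 2. *Let $\delta\in[\gamma_n,1]$. Put $\omega=\sqrt s\,\theta_\delta$ for the exhaustive version and $\omega=a\,s\,\theta_\delta$ for the convex version. There is a constant $\eta>0$ such that, if $\omega\le\eta^2$, then with probability at least $1-C/(nd)$,*

$$\|\tilde f-f^*\|_2^2\le Cs\delta^2,\qquad \sum_j\|\tilde f_j-f_j^*\|_2\le Cs\delta .$$

Take $\delta=\gamma_n$ and suppose $L\le n^{\alpha/(1+\alpha)}$. For every kernel satisfying Assumption 1, the exhaustive version has rate $s\gamma_n^2$ when $s\le cL^{-6}n^{1/(1+\alpha)}$. The convex version has this rate when

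$$s\le cL^{-3}n^{(2-\alpha)/(4+4\alpha)}.$$

Up to logarithms, this exceeds (1.1) by the factor $n^{\alpha/(4+4\alpha)}$. In both cases the extra logarithms occur only in the condition on $s$, and not in the rate.

*Remark 1.* Unlike the two-fold Lasso, the procedure takes the sparsity bound $s$ as an input. The constant $\eta$ depends on the constants in Assumptions 1–3.

### 3.3. A Matching Computational Lower Bound

We use the statistical query model VSTAT$(n)$ of [9]. An algorithm, possibly randomized, adaptively chooses functions $q(x,y)\in[0,1]$. For each it receives a number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p=\mathbb Eq$, which is the accuracy of an average of $n$ observations. Computation between queries is unrestricted.

THEOREM 3. *Consider the Sobolev case with $s\ge4$ and $d\ge s^4$, and let $A\ge1$ be an integer. There is a design satisfying (2.2), which may be revealed to the algorithm, with the following property. For every algorithm making at most $d^A$ queries, there are a model (2.1) satisfying Assumption 2 and a valid rule for answering queries such that the output $\hat f$ obeys*

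$$\|\hat f-f^*\|_2^2\ge c_A\,s\min(1,s^2/n)^{1/\alpha}$$

*with probability at least $0.9$. Here $c_A>0$ depends only on $A$, $m$ and $\tau$.*

The corresponding upper bound follows from Theorem 2 with $a=1$ and $\delta=\max\{\gamma_n,(\eta^{-2}sL^3/\sqrt n)^{1/\alpha}\}$.

COROLLARY 1. *In the Sobolev case, if $s^2L^6\le cn$, then with probability at least $1-C/(nd)$ the convex version satisfies*

$$\|\tilde f-f^*\|_2^2\le C\Big\{s\gamma_n^2+s\Big(\frac{s^2L^6}{n}\Big)^{1/\alpha}\Big\}.$$

For $m=1$ and polynomial $d$, the three thresholds are $n^{1/6}$, $n^{1/3}$ and $n^{2/3}$. At $s=n^{3/10}$, the squared error of the two-fold Lasso can diverge at least as fast as $n^{1/6}$ under normal errors. The convex estimator attains the minimax rate $n^{-11/30}$.

*Remark 2.* Theorem 3 is unconditional within the statistical query model. For algorithms with direct access to the sample it is evidence of hardness and not a proof. For non-Sobolev kernels we do not determine the exact computational threshold.

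## 4. Computation

Only values at the sample points enter (3.1). Projecting $g_j$ onto the span of $K(\cdot,x_{1j}),\dots,K(\cdot,x_{nj})$ preserves those values. By induction $f_j$ lies in this span, so the projection increases neither $\|g_j\|_K$ nor $\|f_j+g_j\|_K$. Hence (3.2) has at most $nd+1$ variables.

Let $G_j$ be the Gram matrix of $\mathcal G$ at $x_{1j},\dots,x_{nj}$. In the convex version, the vectors of sample values of $\mathcal A(aB)$ and $\mathcal C$ are, respectively,

$$\sum_jG_j^{1/2}\beta_j\ \text{ with }\sum_j|\beta_j|_2\le aB,\qquad \sum_{j,k}\operatorname{diag}\big(G_j^{1/2}M_{jk}G_k^{1/2}\big)\ \text{ with }\sum_{j,k}\|M_{jk}\|_*\le1,$$

where $\|\cdot\|_*$ is the nuclear norm. Thus $\mathcal R(g)$ is the value of a semidefinite program of size polynomial in $n$ and $d$. It is convex in $g$, and a maximizing weight supplies a subgradient. Given the Gram matrices, the ellipsoid method [10] solves (3.2) to the required accuracy in polynomial time. We make no claim about practical speed.

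## 5. Main Proofs

We first construct the weight space and establish uniform bounds on it. The upper bounds then follow by deterministic arguments. Both lower bounds come from one design.

### 5.1. Majorants and Uniform Concentration

**Proof of Lemma 1.** Assumption 1 gives $\|g\|_\infty\le C_1\delta^{-\alpha}\|g\|_\delta$. Hence $k_t=K_\delta(\cdot,t)$ satisfies $\|k_t\|_\delta\le C_1\delta^{-\alpha}$.

For a general kernel, let $\mathcal G$ have kernel $1+K_\delta+\delta^{2\alpha}K_\delta^2$. The RKHS of the last summand consists of the functions $u(t)=\langle k_t,Mk_t\rangle_\delta$, with norm $\delta^{-\alpha}\min\|M\|_{HS}$ over the Hilbert–Schmidt operators representing $u$. For an orthonormal basis $(e_l)$,

$$\int_0^1\|Mk_t\|_\delta^2\,dt=\sum_l\|M^*e_l\|_2^2\le\|M\|_{HS}^2 .$$

Therefore $\|u\|_2\le C_1\delta^{-\alpha}\|M\|_{HS}$ and $\|u\|_\infty\le C_1^2\delta^{-2\alpha}\|M\|_{HS}$. Each of the three summand spaces satisfies (G1), so their sum does too. Property (G2) is immediate. If $\|g\|_\delta=1$ and $a=\delta^{-\alpha/2}$, then $u=(a+g^2/a)/2$ dominates $|g|$. Its norm is at most $(a+\delta^{-\alpha}/a)/2=a$, which proves (G3) by homogeneity.

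In the Sobolev case put $b=\delta^{1/m}=\delta^{2\alpha}$, and let $\mathcal G=W_2^1[0,1]$ with norm $c_m(\|u\|_2^2+b^2\|u'\|_2^2)^{1/2}$. The interpolation inequality $b\|g'\|_2\le C(\|g\|_2+b^m\|g\|_K)$ [1, Chapter 5] gives (G2) for a small constant $c_m\le1$. The bound $\|u\|_\infty^2\le\|u\|_2^2+2\|u\|_2\|u'\|_2$ gives (G1). Finally, $|g|$ and $g$ have the same $\mathcal G$-norm, which gives (G3) with $a=1$. □

We use the following consequence of Bousquet's inequality [5]. Suppose a separable class of functions satisfies $\|\phi\|_\infty\le U$ and $\|\phi\|_2\le\sigma$. Then $Z=\sup_\phi|(P_n-P)\phi|$ obeys

$$\mathbb P\big(Z>2\mathbb EZ+C\sigma\sqrt{t/n}+CUt/n\big)\le e^{-t}.\tag{5.1}$$

For symmetrization, contraction and chaining, see [14]. Write $\theta=\theta_\delta$.

PROPOSITION 1. *Suppose $\theta\le1$. Let $\Gamma(e,t)$ and $\Gamma'(e,t)$ be 1-Lipschitz in $t$ and vanish at $t=0$. For fixed $B,R>0$, with probability at least $1-3(nd)^{-2}$,*

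$$\sup_{g\in\mathcal A(B)}|(P_n-P)\Gamma(\epsilon,g)|\le C\gamma_nB,\tag{5.2}$$

$$\sup_{g,g'\in\mathcal A(B,R)}\big|(P_n-P)[\Gamma(\epsilon,g)\Gamma'(\epsilon,g')]\big|\le C(\theta BR+\theta^2B^2).\tag{5.3}$$

PROOF. Since $\delta\ge\gamma_n$ and $\theta\le1$, we have $\delta^{-\alpha}/\sqrt n\le\gamma_n$ and $L\le\sqrt n$. Let $\sigma_i$ be independent random signs and put

$$T_j=\sup_{\|u\|_{\mathcal G}\le1}\Big|\frac1n\sum_i\sigma_iu(x_{ij})\Big|.$$

The reproducing property and (G1) give $\mathbb ET_j\le C\delta^{-\alpha}/\sqrt n$. Applying (5.1), taking a union bound over $j$ and integrating the tail, we get

$$\mathbb E\max_jT_j\le C\big(\gamma_n+\sqrt{L/n}+\delta^{-\alpha}L/n\big)\le C\gamma_n .$$

By symmetrization and contraction, the supremum in (5.2) has mean at most $4B\,\mathbb E\max_jT_j$. Now (5.1), with $\sigma=CB$, $U=C\delta^{-\alpha}B$ and $t=2L$, proves (5.2).

For (5.3), put $M=\delta^{-\alpha}B$ and fix the sample. We first bound the entropy of $\mathcal A(B)$ in the maximum norm over the sample points.

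In coordinate $j$ we may project $\mathcal G$ onto the span of its $n$ kernel sections, which has dimension $r\le n$. For a uniformly random orthonormal basis $(e_l)$ of this span and a unit vector $v$, we have $\mathbb P(\sqrt r|\langle e_l,v\rangle|>t)\le2e^{-t^2/2}$. Hence some basis satisfies $|\sqrt r\,e_l(x_{ij})|\le C\delta^{-\alpha}\sqrt L$ for all $i,l$. The unit ball of the span lies in the convex hull of the vectors $\pm\sqrt r\,e_l$.

On the sample, $\mathcal A(B)$ therefore lies in the convex hull of at most $2nd$ vectors with entries bounded by $CM\sqrt L$. Following Maurey, represent a point of this hull as the mean of a random vertex, and average $\lceil CM^2L^2/t^2\rceil$ independent copies. By Hoeffding's inequality, some such average is within $t$ in all $n$ entries. The entropy at scale $t\le CM$ is thus at most $CM^2L^3/t^2$.

By polarization, it suffices to bound $Z=\sup|(P_n-P)\phi^2|$ for each of the two families $\phi=\Gamma(\epsilon,g)\pm\Gamma'(\epsilon,g')$. They contain zero, satisfy the same entropy bound, and obey $\|\phi\|_2\le2R$ and $\|\phi\|_\infty\le CM$. With $\hat R=\sup\|\phi\|_n$,

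$$\|\phi^2-\tilde\phi^2\|_n\le2\hat R\max_i|\phi_i-\tilde\phi_i| .$$

Dudley's bound, truncated at scale $M/\sqrt n$, gives

$$\mathbb E_\sigma\sup_\phi|P_n\sigma\phi^2|\le\frac{C\hat R}{\sqrt n}\Big(M+\int_{M/\sqrt n}^{CM}\frac{ML^{3/2}}t\,dt\Big)\le C\theta B\hat R .$$

Since $\hat R^2\le4R^2+Z$, symmetrization yields $\mathbb EZ\le C\theta B(R+\sqrt{\mathbb EZ})$. Hence $\mathbb EZ\le C(\theta BR+\theta^2B^2)$. Apply (5.1) with $\sigma=CMR$, $U=CM^2$ and $t=2L$. □

Put $J_0(g)=\sum_j(\|g_j\|_2+\delta\|g_j\|_K)$.

LEMMA 2. *If $\theta\le c$, then with probability at least $1-C(nd)^{-2}$ every additive $g$ satisfies*

$$\tfrac34J_0(g)\le J(g)\le\tfrac54J_0(g),\qquad g\in\mathcal A\big(2\bar J(g)\big),\tag{5.4}$$

$$J(f^*)-J(f^*+g)\le C\sqrt s\,\|g\|_2+2s\delta-\tfrac15\bar J(g).\tag{5.5}$$

*If $\sqrt s\,\theta\le c$, then with the same probability we also have, for all $R>0$,*

$$\{g:\|g\|_2\le R/2,\ \bar J(g)\le\sqrt s\,R/2\}\subset\mathcal B(R)\subset\mathcal A(2\sqrt s\,R,2R).\tag{5.6}$$

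PROOF. Use (5.3) with $\Gamma=\Gamma'=t$ and $B=R=1$. In every coordinate it gives $\big|\|g_j\|_n^2-\|g_j\|_2^2\big|\le\|g_j\|_\delta^2/16$, and therefore $\big|\|g_j\|_n-\|g_j\|_2\big|\le\|g_j\|_\delta/4$. Together with (G2), this proves (5.4).

Let $X=\sum_{j\in S}\|g_j\|_2$ and $Y=\sum_{j\notin S}\|g_j\|_2$. Assumption 3 implies $X-Y/3\le\sqrt s\|g\|_2/\kappa$ for every $g$, because the left side is negative outside the cone. Hence

$$X-Y\le\frac{3\sqrt s}{2\kappa}\|g\|_2-\frac{X+Y}2 .$$

The triangle inequality and $\|f_j^*\|_K\le1$ give

$$J(f^*)-J(f^*+g)\le X-Y+\tfrac14J_0(g)+2s\delta-\delta\sum_j\|g_j\|_K\le C\sqrt s\|g\|_2+2s\delta-\tfrac14J_0(g).$$

Now (5.5) follows from (5.4) and $|g_0|\le\|g\|_2$.

Finally, use (5.3) with $B=2\sqrt s$ and $R=1$, and rescale. This gives

$$\big|\|g\|_n^2-\|g\|_2^2\big|\le\tfrac12\max\{\|g\|_2^2,\ \bar J(g)^2/s\}$$

for all additive $g$. Both inclusions in (5.6) follow. □

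### 5.2. Proofs of the Upper Bounds

The remainder in Knight's identity [12] is

$$D(e,t)=\rho(e-t)-\rho(e)+\psi(e)t=(t-e)_+1\{e>0\}+(e-t)_+1\{e\le0\}.$$

It is 1-Lipschitz in $t$, and $0\le D(e,t)\le|t|$. For $t>0$,

$$\mathbb E[D(\epsilon,t)\mid x]=\int_0^t\mathbb P(0<\epsilon\le v\mid x)\,dv,$$

and a symmetric formula holds for $t<0$. Assumption 2 thus gives

$$\mathbb E[D(\epsilon,t)\mid x]\ge\frac{c_0t^2}4\quad(|t|\le2),\qquad \mathbb E[D(\epsilon,t)^2\mid x]\ge c_0(|t|-1)^2\ge\frac{c_0t^2}4\quad(|t|>2).\tag{5.7}$$

**Proof of Theorem 2.** In both versions $\sqrt s\,\theta\le\omega\le\eta^2$. We work on the event of Lemma 2, intersected with the events of Proposition 1 used below. The radii are deterministic and there are at most $CL$ of them, so this event has probability at least $1-C/(nd)$. Until the final step, no constant $C$ depends on $\eta$.

We show by induction that $g^*=f^*-f\in\mathcal B(R)$ at every stage. This holds initially, since $\|f^*\|_\infty\le1+s$ and $\bar J(f^*)\le1+2s$. Assume it at radius $R$, and put

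$$\Delta=\hat g-g^*\in\mathcal B(2R)\subset\mathcal A(B,4R).$$

*Step 1: the sets $\mathcal W$ and $\mathcal Z$.* We claim that both versions have the following properties.

(a) $wg\in\mathcal Z$ for all $w\in\mathcal W$ and $g\in\mathcal B(R)$.

(b) Some $w\in\mathcal W$ satisfies $w\ge1+|\Delta|$.

(c) $\Lambda:=\sup_{z\in\mathcal Z}|P_n[\psi(\epsilon)z]|\le C(\gamma_n\sqrt s\,R+\omega R^2)$.

Recall that $\mathbb E[\psi(\epsilon)\mid x]=0$. In the exhaustive version, (a) and (b) hold by definition. Property (c) follows from (5.2) and (5.3) with $\Gamma=\psi(e)t$ and $\Gamma'=|t|$.

In the convex version, expanding the product of an element of $\mathcal A(aB)$ and an element of $\mathcal A(B)$ gives an element of $aB^2\mathcal C$. This proves (a). For (b), take $w=1+|\Delta_0|+\sum_ju_j$, where $u_j$ is the majorant of $\Delta_j$ from (G3). It belongs to $\mathcal W$ because $|\Delta_0|+J_0(\Delta)\le B$ by (5.4). Next, apply (5.3) on $\mathcal A(1,C)$ with $\Gamma=\psi(e)t$ and $\Gamma'=t$. It shows that $|P_n[\psi(\epsilon)z]|\le C\theta$ on the products generating $\mathcal C$, and hence on all of $\mathcal C$. Together with (5.2), this proves (c).

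*Step 2: the truth has small regret.* For every real $v$ we have $\rho(v)\ge\psi(\epsilon)v$, with equality at $v=\epsilon$. Since $y-f=\epsilon+g^*$,

$$w\rho(\epsilon)-\rho(w\epsilon+wg^*-z)\le\psi(\epsilon)(z-wg^*).$$

By (a), it follows that $\mathcal R(g^*)\le2\Lambda$. Only the signs of the errors enter this bound.

*Step 3: regret dominates squared error.* In (3.1) choose the weight from (b) and $z=wg^*$. Homogeneity of $\rho$ and property (a) give

$$\mathcal R(\hat g)\ge P_n\big[w\{\rho(\epsilon-\Delta)-\rho(\epsilon)\}\big]\ge P_n[wD(\epsilon,\Delta)]-2\Lambda .$$

Since $D\le|\Delta|$, we have $wD\ge D+D^2$. Apply Proposition 1 with $\Gamma=\Gamma'=D$, and then (5.7), to obtain

$$\mathcal R(\hat g)\ge\frac{c_0}4\|\Delta\|_2^2-C(\gamma_n\sqrt s\,R+\omega R^2).$$

*Step 4: contraction.* Compare $\hat g$ with $g^*$ in (3.2), and use Steps 2 and 3 together with (5.5). Since $\sqrt s\,\gamma_n\le\sqrt s\,\delta\le\eta^2R$ and $\omega\le\eta^2$, we get

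$$\frac{c_0}4\|\Delta\|_2^2+\frac{\eta R}{5\sqrt s}\bar J(\Delta)\le C\eta R\|\Delta\|_2+C\eta^2R^2 .$$

Thus $\|\Delta\|_2\le C\eta R$ and $\bar J(\Delta)\le C\eta\sqrt s\,R$. Choose $\eta$ small enough that $C\eta\le1/4$ and Lemma 2 applies. Then (5.6) gives $-\Delta\in\mathcal B(R/2)$, which completes the induction.

At termination $f^*-\tilde f\in\mathcal B(R)$ with $R<\eta^{-2}\sqrt s\,\delta$. Both conclusions follow from (5.4) and (5.6). □

**Proof of Theorem 1(i).** Take $\delta=\lambda$ and $B=C_2s\lambda$, with $C_2$ chosen below. Let $\Delta=t(\hat f_\lambda-f^*)$, where $t\in(0,1]$ is the largest value with $\bar J(\Delta)\le B$. By (5.4) and (G1),

$$\|\Delta\|_\infty\le CC_2s\lambda^{1-\alpha}\le2$$

if the constant in the hypothesis is small enough. By convexity, the objective at $f^*+\Delta$ is at most its value at $f^*$. Use (5.2) with $\Gamma(e,t)=\rho(e-t)-\rho(e)$, together with (5.5) and (5.7). After absorbing the term $C\lambda\sqrt s\|\Delta\|_2$, we find

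$$\frac{c_0}8\|\Delta\|_2^2+\frac\lambda5\bar J(\Delta)\le C\gamma_nB+C_3s\lambda^2\le\frac{\lambda B}{10}+C_3s\lambda^2,$$

where $C_3$ does not depend on $C_2$. Taking $C_2>10C_3$ forces $\bar J(\Delta)<B$. Hence $t=1$, and the claim follows. □

### 5.3. Proofs of the Lower Bounds

Let $\mathbb F_4$ be the field with four elements. Draw independent uniform variables $U,U'$ on $[0,1]$, and label the four numbers $U,1-U,U',1-U'$ as $(U_l)_{l\in\mathbb F_4}$. Independently, draw $(\xi,\xi_0)$ uniformly from $\mathbb F_4^r\times\mathbb F_4$. Define

$$x_j=U_{\langle j,\xi\rangle+\xi_0},\qquad j\in\mathbb F_4^r .\tag{5.8}$$

In this subsection $j=0$ is an ordinary covariate index, and the intercept is written $\mu$. If $d>4^r$, the remaining covariates are independent uniforms.

Fix a smooth odd function $\varphi$ supported in $[-1/2,1/2]$ with $\sum_{k=1}^m\|\varphi^{(k)}\|_2^2=1$. For $0<h\le1$, put $g(t)=h^{m-1/2}\varphi((t-1/2)/h)$. Then

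$$g(1-t)=-g(t),\qquad\|g\|_K\le1,\qquad\|g\|_2^2=\|\varphi\|_2^2\,h^{1/\alpha},\qquad\|g\|_1\le\sqrt h\,\|g\|_2 .$$

LEMMA 3. *The design (5.8) has uniform marginals and satisfies (2.2). For every linear subspace $V\subset\mathbb F_4^r$,*

$$f_V(x):=\sum_{j\in V}g(x_j)=|V|\,g(x_0)\,1\{\xi\perp V\}.\tag{5.9}$$

*The event $\{\xi\perp V\}$ has probability $1/|V|$, is independent of $x_0$, and is almost surely determined by $x$.*

PROOF. The labels $\langle j,\xi\rangle+\xi_0$ are uniform and pairwise independent. So the $x_j$ are uniform, and they are pairwise independent given $(U,U')$.

For mean-zero $g_j$, let $g_j^e(t)=\{g_j(t)+g_j(1-t)\}/2$. The conditional mean of $g_j(x_j)$ is $\{g_j^e(U)+g_j^e(U')\}/2$, whose second moment is at most $\|g_j\|_2^2/2$. Therefore

$$\Big\|\sum_jg_j\Big\|_2^2\ge\sum_j\mathbb E\operatorname{Var}\big(g_j(x_j)\mid U,U'\big)\ge\frac12\sum_j\|g_j\|_2^2 .$$

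Additional independent coordinates preserve this inequality.

If $\xi\perp V$, then $x_j=x_0$ for all $j\in V$. Otherwise each of the four labels occurs equally often on $V$, and $\sum_lg(U_l)=0$. This proves (5.9). The four values $U_l$ are almost surely distinct, so the two cases can be told apart from $x$. Finally, $|V^\perp|=4^r/|V|$, and $x_0=U_{\xi_0}$ does not involve $\xi$. □

**Proof of Theorem 1(ii).** Rounding $s$ down to a power of four changes only constants. So let $s=4^r$, $V=\mathbb F_4^r$ and $f^*=f_V$, with $\sqrt h=\min(1,s\lambda/108)$. Write $\hat f=\hat f_\lambda$, with intercept $\hat\mu$.

Compare the objective at $\hat f$ and at zero. We have $\rho(y)\le\rho(\epsilon)+|f^*|$ and $\rho(y-\hat f)\ge\rho(\epsilon)+\psi(\epsilon)(f^*-\hat f)$, so

$$\lambda J(\hat f)\le2P_n|f^*|+P_n[\psi(\epsilon)\hat f].$$

By (5.2), (5.4) and linearity, the last term is at most $C\gamma_n\bar J(\hat f)\le\lambda\bar J(\hat f)/2$ with probability at least $1-C/(nd)$. These two bounds do not use Assumption 2.

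Lemma 3 gives $P|f^*|=\|g\|_1$. By Markov's inequality, $P_n|f^*|\le10\sqrt h\|g\|_2$ with probability at least $0.9$. On both events,

$$\sum_j\|\hat f_j\|_2\le\frac43J(\hat f)\le\frac{54\sqrt h}\lambda\|g\|_2+\frac43|\hat\mu|\le\frac s2\|g\|_2+\frac43|\hat\mu| .$$

The triangle inequality and (2.2) now yield

$$\frac s2\|g\|_2\le\sum_{j\in V}\|\hat f_j-g\|_2+\frac43|\hat\mu|\le3\sqrt s\,\|\hat f-f^*\|_2 .$$

Hence $\|\hat f-f^*\|_2^2\ge csh^{1/\alpha}$, as claimed. □

**Proof of Theorem 3.** Round $s$ and $d$ down to powers of four, and make the unused covariates independent uniforms. We still have $s\ge4$ and $d\ge s^4$, and there are now at most $d^{2A}$ queries. Use the design (5.8) with $4^r=d$, and let $\mathcal V$ be the set of subspaces of cardinality $s$. Put

$$c_\tau=\tfrac12\min(\tau,1-\tau),\qquad i=4A+4,\qquad h=\min\Big\{1,\frac{c_\tau s^2}{4^{i+1}n}\Big\}.$$

*The distributions.* Let $\nu_-$ and $\nu_+$ be the uniform laws on $[-1,0]$ and $[0,1]$. Let $\pi_t$ be the translate of $\tau\nu_-+(1-\tau)\nu_+$ by $t$, and define

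$$\bar\pi_t=c_\tau\pi_t+\big\{\tau-c_\tau\pi_t((-\infty,0])\big\}\nu_-+\big\{1-\tau-c_\tau\pi_t((0,\infty))\big\}\nu_+ .$$

The law $\bar\pi_t$ gives mass $\tau$ to $(-\infty,0]$ and has density at least $c_\tau$ on $[-1,1]$. Moreover, $\bar\pi_0=\pi_0$ and $d\pi_t/d\bar\pi_t\le1/c_\tau$.

Set $t(x)=sg(x_0)$. Under the reference law $P_0$, draw $y$ from $\bar\pi_{t(x)}$. Under $P_V$, draw $y$ from $\pi_{t(x)}$ if $\xi\perp V$, and from $\bar\pi_{t(x)}$ otherwise. By Lemma 3, $P_V$ satisfies (2.1) and Assumption 2 with $f^*=f_V$.

*Correlations.* Let $\ell_V=dP_V/dP_0-1$. It vanishes unless $\xi\perp V$ and $g(x_0)\ne0$. On that event it does not depend on $V$, and its conditional second moment is at most $1/c_\tau$. Since $|V+V'|=s^2/|V\cap V'|$,

$$\mathbb E_0[\ell_V\ell_{V'}]\le\frac{h\,|V\cap V'|}{c_\tau s^2}\le\frac{|V\cap V'|}{4^{i+1}n}.\tag{5.10}$$

A uniformly random $V'\in\mathcal V$ contains $i$ given linearly independent vectors with probability at most $(s/d)^i$. There are at most $s^i$ such tuples in $V$. Hence the fraction of $V'$ with $\dim(V\cap V')\ge i$ is at most $(s^2/d)^i\le d^{-i/2}$.

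*One query.* Fix a query $q$ with means $p_0$ and $p_V$ under $P_0$ and $P_V$. Say that $q$ *exposes* $V$ if $p_0$ is not a valid answer under $P_V$. In that case

$$0<\operatorname{Var}_0(q)\le p_0(1-p_0)\le p_V(1-p_V)+|p_V-p_0|\le2n(p_V-p_0)^2 .$$

Suppose that the exposed subspaces with $p_V>p_0$ form a fraction $\beta>0$ of $\mathcal V$. Let $\bar\ell$ be the average of their $\ell_V$. Since $p_V-p_0=\mathbb E_0[(q-p_0)\ell_V]$, the Cauchy–Schwarz inequality and (5.10) give

$$\frac1{2n}\le\mathbb E_0\bar\ell^{\,2}\le\frac1{4n}\Big(1+\frac{sd^{-i/2}}\beta\Big).$$

Thus $\beta\le sd^{-i/2}$. The same argument applies to the exposed subspaces with $p_V<p_0$.

*The algorithm.* Let the oracle answer $p_0$ whenever this is valid, and $p_V$ otherwise. Fix the random seed, and let $\hat f^0$ be the output when every answer is $p_0$. The queries of that run expose at most a fraction $2d^{2A}sd^{-i/2}\le2d^{-7/4}$ of $\mathcal V$. Under every other $P_V$, the output is $\hat f^0$.

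For distinct $V,V'$, Lemma 3 gives

$$\|f_V-f_{V'}\|_2^2=2(s-|V\cap V'|)\|g\|_2^2\ge\tfrac32s\|g\|_2^2 .$$

So at most one $V$ satisfies $\|\hat f^0-f_V\|_2^2<\frac38s\|g\|_2^2$. The subspaces in $\mathcal V$ cover $\mathbb F_4^r$, so $|\mathcal V|\ge d/s\ge64$.

For each seed, the squared error is therefore at least $\frac38s\|g\|_2^2$ for a fraction at least $1-2d^{-7/4}-1/64>0.9$ of the subspaces. Averaging over seeds gives a single $V$ for which this happens with probability at least $0.9$. Since $\|g\|_2^2=\|\varphi\|_2^2h^{1/\alpha}$, the theorem follows. □
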